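# Distributable Search Trees for Arbitrary Undirected Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph search usually avoids repetition by storing the nodes it has visited. Morishita and Nakaya removed this list for the graph of all conjunctions by means of a rewriting rule. We show that the list can be removed for every connected undirected graph of polynomial degree, if randomization and a small overhead are allowed. Suppose that nodes have $\ell$-bit names and at most $\ell$ neighbors, which an oracle supplies. For every fixed $\varepsilon>0$, we give an algorithm that, with probability at least $1-2^{-\ell}$, outputs each of the $n$ nodes **exactly once**, uses $\mathrm{poly}(\ell)$ memory, and spends $k^{\varepsilon}\mathrm{poly}(\ell)$ steps between the $k$-th output and the next. The total time is $n^{1+\varepsilon}\mathrm{poly}(\ell)$. The algorithm traverses an implicit balanced tree whose leaves are the nodes and whose subtrees are independent tasks. When nearly uniform random nodes and an estimate of $n$ are also available, the tree yields almost linear parallel speed-up.

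## 1 Introduction

Many algorithms in data mining and combinatorial enumeration explore a graph that is never written down. Its nodes are candidate solutions, and its edges are small modifications. The graph can be exponentially larger than the description of one node. The list of visited nodes then dominates the memory, and in a parallel search every process has to consult it.

### Search without a Visited List

Morishita and Nakaya [15] met this difficulty when searching for the association rule of maximum $\chi^2$ value. Their nodes are conjunctions of tests, and two conjunctions are adjacent if they differ by one insertion, deletion, or replacement. They gave a rule that rewrites the initial conjunction into any other in exactly one way. The resulting *distributable search tree* needs no visited list, and any subtree can be handed to any process.

Their rule relies on every conjunction being present in the graph. We ask whether such a tree exists when nothing is known about the graph except that adjacency is symmetric.

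### Motivating Example

The question arises as soon as the search is confined to rules that pass a filter.

**Example 1.1** Consider four tests $t_1,t_2,a_1,a_2$, ordered so that $a_1<a_2$. Fifty positive records meet all four tests. Twenty-five negative records meet only $t_2$ and $a_1$, and twenty-five meet none. We want the conjunctions that can be reached from $t_1\wedge t_2$ while keeping $\chi^2\ge50$.

Each of $t_1\wedge t_2$, $t_1\wedge a_2$, and $a_1\wedge a_2$ has $\chi^2=100$, so the last one is reachable. However, the rewriting rule reaches it only through $a_1\wedge t_2$, whose value is $100/3$. Cutting the tree at rejected conjunctions therefore loses an answer, while leaving it uncut means searching outside the region of interest. ∎

### Related Work

Reverse search, due to Avis and Fukuda [4], lists the nodes of a graph in small memory and parallelizes well [5]. It requires a parent function, which has to be designed for the problem at hand. Conte et al. [8, 9] construct such functions for broad classes of set systems under structural conditions. We impose no such conditions. On the other hand, we need undirected edges, whereas their solution graphs may be directed.

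For general undirected graphs with $n$ nodes and $m$ edges, small-memory algorithms have mostly addressed $s$–$t$ connectivity. A random walk covers the graph in $O(nm)$ expected steps [2], and Reingold's algorithm [17] is deterministic and takes polynomial time. Building on the landmarks of Broder et al. [7], Kosowski [12] obtained time $\tilde O(\max\{n^2/S,m\})$ with memory $S$. These bounds are at least quadratic when the memory is polylogarithmic in $n$.

Listing without repetition asks for more than reaching every node. For instance, it determines $n$ exactly. Counting the distinct items of an arbitrary sequence with $S$ bits takes $\Omega(n/S)$ passes, by the reduction from set disjointness used in [3]. Thus even a covering sequence of linear length would cost quadratic time if it were merely replayed. Replaying a random walk costs cubic time. To avoid this loss, we give each node a unique owner that can find it again.

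We use several known ideas.

- Shrinking an implicit graph recursively onto representatives appears in [6, 16], with polynomial overhead.
- Our shortcuts use the hierarchy of random centers of Thorup and Zwick [18], and their analysis resembles that of hopsets [11].
- Eliminating a node by randomly joining its edges is close in spirit to randomized Gaussian elimination [13].
- Merging components with fresh randomness in each round follows [1].

### Overview

Fix $0<\varepsilon\le1$. Let $G$ be a connected undirected graph with $\ell$-bit names and degree at most $\ell$, given by a neighbor oracle. We prove the following results. Each holds with probability $1-O(2^{-\ell})$ and uses $\mathrm{poly}(\ell)$ memory per process.

1. A short random seed defines a balanced tree whose leaves are the nodes of $G$. Parents and children can be computed from a name, the seed, and the oracle (Theorem 3.2).
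2. From any initial node, and without knowing $n$, we can list every node exactly once. The delay after the $k$-th output is $k^\varepsilon\mathrm{poly}(\ell)$ (Theorem 4.1).
3. Suppose that a sampler returns each node with probability at least $1/N$, where $N$ is known. Then $P\le N$ processes can share the listing in $(N/P)^{1+\varepsilon}\mathrm{poly}(\ell)$ steps each, plus one sort of $P\cdot\mathrm{poly}(\ell)$ names (Theorem 4.2).

Our tree differs from that of [15] in that its inner vertices are auxiliary objects, and depth does not reflect distance from the initial node. A node is output once but may be probed many times. The polynomials have degree $O(1/\varepsilon)$ with large constants, so we make no claim of practical efficiency.

The main step replaces $G$ by a connected graph that is at least $\kappa^{J-30}$ times smaller, in which a neighbor query costs at most $\kappa^{J+7}$ queries to $G$. Here $\kappa$ is of order $\ell$, and $J$ is a constant of our choice. Since the numbers 30 and 7 do not depend on $J$, repeating the step gives an exponent arbitrarily close to one.

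## 2 Preliminaries

### Search Spaces and Probes

A *search space* with parameter $\ell$ is a connected simple undirected graph whose nodes are $\ell$-bit strings and whose degrees are at most $\ell$. A *probe* at a node returns its neighbors and counts as one step. Memory is measured in bits and excludes the oracle and the write-only output. For a disconnected graph, our results apply to the component of the initial node.

Let $d$ denote distance. Order the nodes by their distance from $v$, breaking ties by name, and let $\mathrm{Near}(v,q)$ consist of the first $q$. Breadth-first search computes this set with at most $q$ probes.

### Parameters

Put $J=30+\lceil37/\varepsilon\rceil$. Let $\kappa$ be the least power of two that exceeds both $100\ell$ and a sufficiently large constant depending on $J$. Define

$$b=\kappa^{J+2},\qquad \beta=\kappa^{J-30},\qquad \gamma=\kappa^{J+7},\qquad M=\kappa^{18},\qquad K=\kappa^{J+45}.$$

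Then $\gamma\le\beta^{1+\varepsilon}$ and $\kappa^{O(J)}=\mathrm{poly}(\ell)$.

We call a probability *negligible* if it is at most $2^\ell\kappa^{O(1)}e^{-\kappa/8}$. A sum of constantly many negligible probabilities is at most $e^{-\kappa/10}$.

### Hash Functions

Random choices are read from $K$-wise independent functions that map $\kappa$-bit strings to $\kappa$-bit strings. A random polynomial of degree less than $K$ over $GF(2^\kappa)$ is such a function. It can be stored and evaluated within $\kappa^{O(J)}$ memory and time. Each kind of choice uses its own independent function, and the *seed* is the list of these functions.

A procedure that reads at most $K$ values, even adaptively, has the same output distribution as it would have with a fully random function. Indeed, each possible sequence of answers has the same probability in both cases.

For a sum $S$ of independent indicators with mean $\mu$, we use the Chernoff bounds

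$$\Pr[S\ge2\mu]\le e^{-\mu/3},\qquad \Pr[S\le\mu/2]\le e^{-\mu/8},\qquad \Pr[S\ge t]\le2^{-t}\quad(t\ge6\mu).$$

### Random Walks

Every edge of a multigraph, including a loop, consists of two *half-edges*. The simple random walk leaves a node by a uniformly chosen half-edge. Let $R_{\rm eff}$ denote effective resistance when every edge has unit resistance. The following facts are standard [14, Chapters 9 and 10].

**Proposition 2.1** Let $y\ne z$ be nodes of a finite connected multigraph.

1. The walk from $y$ reaches $z$ before returning to $y$ with probability $1/(\deg(y)R_{\rm eff}(y,z))$.
2. The expected time to reach $y$ from $z$ is at most $R_{\rm eff}(y,z)$ times the sum of all degrees.
3. If $y$ and $z$ are joined by a path of length $r$ in which each step has at least $M$ parallel edges, then $R_{\rm eff}(y,z)\le r/M$.

## 3 Construction of the Search Tree

### Requirements on One Level

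Until Theorem 3.1, let $G$ be a connected graph with $n$ nodes, where $b\le n\le2^\ell$. We allow names of up to $2\ell$ bits and degrees up to $\kappa$.

We want a smaller connected graph $G'$ whose probes are cheap to simulate. We also want to give each node of $G$ one parent in $G'$, in such a way that a parent can list its children. All of these objects must be fixed functions of the seed, because they are recomputed whenever they are needed.

### Centers and Shortcuts

Let $A_0$ be the set of all nodes. For $1\le j<J$, put each node into $A_j$ with probability $\kappa^{-j}$. We call the members of these sets *centers*. The *weight* of a node is

$$w(v)=\max\{\kappa^j : v\in A_j,\ 0\le j<J\}.$$

Next, make $v$ a *terminal* with probability $w(v)/\kappa^J$. We denote the set of terminals by both $T$ and $A_J$. Since $\mathbf E\,w(v)\le J$, a node is a terminal with overall probability between $\kappa^{-J}$ and $J\kappa^{-J}$. Weights and membership in $T$ are computed without probes.

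The following conditions fail with negligible probability.

- **(C1)** For every $v$ and $0\le j\le J$, the set $\mathrm{Near}(v,\kappa^{j+1})$ meets $A_j$.
- **(C2)** For every $v$ and $0\le j<J$, the set $\mathrm{Near}(v,\kappa^{j+2})$ contains at most $2\kappa^2$ members of $A_j$.

Indeed, each of these sets has at most $K$ nodes. For fixed $v$ and $j$, the failure probabilities are therefore at most $e^{-\kappa}$ and $e^{-\kappa^2/3}$.

The *shortcut graph* $H$ joins distinct nodes $u$ and $v$ if, for some $j<J$,

$$u,v\in A_j,\qquad u\in\mathrm{Near}(v,\kappa^{j+2}),\qquad v\in\mathrm{Near}(u,\kappa^{j+2}).$$

It is undirected and does not depend on $T$. The case $j=0$ shows that it contains $G$. Under (C2), its degrees are at most $2J\kappa^2\le\kappa^3$. The number of probes needed to find the $H$-neighbors of $u$ is at most

$$\sum_{j<J:\ u\in A_j}(1+2\kappa^2)\kappa^{j+2}\le\kappa^5w(u).\tag{1}$$

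**Proposition 3.1** Assume (C1). For every partition of $T$ into nonempty sets $Y$ and $Z$, the graph $H$ has a path of length at most $\kappa$ from $Y$ to $Z$.

**Proof:** Put

$$\rho_j(u)=d(u,A_j),\qquad c_j=3^{j+1}-2,\qquad \alpha=3^{J+3}(J+1)\ln\kappa.$$

By (C1), fewer than $\kappa^{j+1}$ nodes lie at distance less than $\rho_j(u)$ from $u$. In particular, $\rho_j(u)<\kappa^{j+1}$. We prove two statements for $0\le j\le J$.

- $(a_j)$ If $d(u,v)\le\max\{1,\rho_j(u)/c_j\}$, then $d_H(u,v)\le\alpha^j$.
- $(b_j)$ If $u'$ is a member of $A_j$ nearest to $u$ in $G$, then $d_H(u,u')\le\alpha^{j+1}/3$.

Statement $(a_0)$ holds because $\rho_0=0$ and $H$ contains $G$.

Assume $(a_j)$, and follow a shortest path of $G$ from $u$ to $u'$. At a node $x\ne u'$ of this path, the remaining distance is $\rho_j(x)$. With at most $\alpha^j$ edges of $H$, we can advance by

$$\max\{1,\lfloor\rho_j(x)/c_j\rfloor\}\ge\rho_j(x)/(2c_j).$$

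We therefore arrive after at most $2c_j(j+1)\ln\kappa+1\le\alpha/3$ advances. This proves $(b_j)$.

Now let $j<J$, and let $D=d(u,v)$ satisfy the hypothesis of $(a_{j+1})$. If $(a_j)$ applies, we are done. Otherwise $D\ge2$, and hence

$$c_{j+1}D\le\rho_{j+1}(u)\quad\text{and}\quad\rho_j(u)<c_jD.$$

Let $u'$ and $v'$ be members of $A_j$ nearest to $u$ and $v$, respectively. Then

$$d(u,u')<c_jD,\qquad d(u,v')<(c_j+2)D,\qquad d(u',v')<(2c_j+2)D.$$

Any node within distance $d(u',v')$ of $u'$ or $v'$ is at distance less than $(3c_j+4)D=c_{j+1}D$ from $u$. There are fewer than $\kappa^{j+2}$ such nodes. Thus $u'$ and $v'$ are equal or adjacent in $H$. By $(b_j)$, we get $d_H(u,v)\le2\alpha^{j+1}/3+1\le\alpha^{j+1}$, which proves $(a_{j+1})$.

For large $\kappa$ we have $\alpha^{J+1}\le\kappa$. Assign to each node a nearest terminal. Since $G$ is connected, some edge has one end assigned to $Y$ and the other to $Z$. Statement $(b_J)$ now gives a path of length at most $2\kappa/3+1\le\kappa$. ∎

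### Trails between Terminals

A terminal cannot afford to examine all paths of length $\kappa$ in $H$. Instead, we give it a few routes, each of which can be retraced from its other end.

Replace every edge of $H$ by $M$ parallel copies. A half-edge at $u$ is identified by the rank of the neighbor and the number of the copy. Under (C2), there are at most $\kappa^{21}$ half-edges at a node.

A *layer* consists of a pairing of the half-edges at every node. To generate one, hash each half-edge to a key, sort the half-edges at each node by key, and pair the first with the second, the third with the fourth, and so on. Ties are broken in a fixed order. For the analysis, we also consider an *ideal layer*, whose pairings are independent and uniform.

A *trail* leaves a terminal by some half-edge. Whenever it enters a non-terminal, it leaves by the partner of the half-edge through which it entered. It stops on entering a terminal. This process is reversible, so it never repeats a half-edge and must stop. Starting from its last half-edge retraces the same trail.

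A trail is *short* if its distinct inner nodes have total weight at most $\kappa^{J+1}$. This property does not depend on the direction of travel.

**Proposition 3.2** Fix centers that satisfy (C2). Except with negligible probability, the set $T$ satisfies the following condition.

- **(C3)** In an ideal layer, all trails are short with probability at least $1-\kappa^{-6}$.

**Proof:** Choose the ideal layer before $T$. From a given half-edge, follow the pairings without regard to terminals. Stop as soon as the distinct nodes entered have total weight greater than $\kappa^{J+1}$. If this never happens, any trail starting with that half-edge is short.

Otherwise we have a set of at most $\kappa^{J+1}+1\le K$ nodes. A trail starting with the half-edge can fail to be short only if none of these nodes is a terminal. This has probability

$$\prod_v\bigl(1-w(v)/\kappa^J\bigr)\le e^{-\kappa}.$$

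Hence, over both the layer and $T$, some trail fails to be short with probability at most $n\kappa^{21}e^{-\kappa}$. By Markov's inequality, (C3) fails with probability at most $n\kappa^{27}e^{-\kappa}$. ∎

We next show that trails cross every cut. A trail may be far longer than $M$, so it need not behave like a random walk. We avoid this difficulty by fixing every pairing except those on one short path.

**Proposition 3.3** Assume (C1)–(C3), and fix a partition of $T$ into nonempty sets $Y$ and $Z$. A layer generated by hashing has a short trail from $Y$ to $Z$ with probability at least $\kappa^{-5}/4$.

**Proof:** Take a shortest path in $H$ from $Y$ to $Z$. Its length is at most $\kappa$, and its set $X$ of inner nodes contains no terminal. If $X$ is empty, a copy of its only edge is already a short trail. Assume that $X$ is nonempty.

Consider first an ideal layer, and condition on all pairings outside $X$. Follow each half-edge at $X$ until it enters $X\cup T$, and regard the resulting route as one edge. Merge $Y$ into a node $y$ and $Z$ into a node $z$. This gives a connected multigraph $\Phi$ on $X\cup\{y,z\}$ with the following properties.

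- The degrees in $X$ are unchanged, so they lie between $2M$ and $\kappa^3M$.
- Every edge has an end in $X$. Thus $\deg(y)\le\kappa^4M$, and the sum of all degrees is at most $2\kappa^4M$.
- Every step of the chosen path still has at least $M$ parallel edges. Thus all effective resistances are at most $\kappa/M$.

By Proposition 2.1, the random walk on $\Phi$ from $y$ reaches $z$ before returning with probability at least $\kappa^{-5}$. From any other node, it reaches $y$ in expected time at most $2\kappa^5$. Apply Markov's inequality to successive blocks of $4\kappa^5$ steps. The probability that the walk has neither returned nor reached $z$ after $\kappa^6$ steps is at most $2^{1-\kappa/4}$.

Compare this walk with the trail that starts with a uniformly chosen half-edge at $y$. Reveal the pairings in $X$ only as the trail needs them. At each node, the trail then leaves by a uniformly chosen unused half-edge. We may let it make the same choice as the walk whenever the walk chooses an unused half-edge.

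During $\kappa^6$ steps, at most $2\kappa^6$ half-edges are used. The two processes therefore separate with probability at most

$$\kappa^6\cdot\frac{2\kappa^6}{2M}=\kappa^{-6}.$$

Let $E$ be the event that a short trail from $Y$ to $Z$ passes through $X$. Removing the conditioning and applying (C3), we find that in an ideal layer

$$\Pr[E]\ge\kappa^{-5}-2^{1-\kappa/4}-2\kappa^{-6}\ge\kappa^{-5}/2.$$

Now generate the layer from fully independent keys. Two keys at the same node coincide somewhere with probability at most $n\kappa^{42}2^{-\kappa}\le1/2$. Conditioned on the absence of such ties, the layer is ideal. Hence $\Pr[E]\ge\kappa^{-5}/4$.

Finally, $E$ can be decided from few keys. For each of the at most $\kappa^{22}$ half-edges at $X$, extend the route through it in both directions. Stop when both ends are at terminals, when the route closes, or when its weight exceeds $\kappa^{J+1}$. The number of keys read is at most

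$$\kappa^{22}(\kappa^{J+1}+1)\kappa^{21}\le K.$$

Thus $E$ has the same probability under $K$-wise independent keys. ∎

### Contracted Graph

Generate $\kappa^6$ independent layers. The nodes of $G'$ are the pairs $(u,a)$ with $u\in T$ and $1\le a\le\kappa^{27}$. The index $a$ encodes a layer and one of the $\kappa^{21}$ possible half-edges at $u$, so some indices may be unused.

Join $(u,a)$ to $(u,a+1)$ for $a<\kappa^{27}$. Also join the two pairs that represent the ends of each short trail, and discard duplicate edges. The graph $G'$ is undirected and has degree at most three.

**Proposition 3.4** Assume (C1)–(C3). Then $G'$ is connected except with negligible probability. A probe to $G'$ can be simulated with at most $\gamma$ probes to $G$ and $\kappa^{O(J)}$ additional steps and memory.

**Proof:** It suffices to show that the short trails connect $T$. Add the layers one at a time, and put $p=\kappa^{-5}/4$. Suppose that there are currently $c\ge2$ components. By Proposition 3.3, the next layer joins each of them to another with probability at least $p$.

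The number of components falls by at least half the number that are joined. The new number $c'$ therefore satisfies

$$\mathbf E[c'-1]\le(1-p/2)(c-1).$$

After $\kappa^6$ layers, more than one component remains with probability at most $ne^{-\kappa/8}$.

To answer a probe at $(u,a)$, follow the one trail that it specifies, if there is one. Store the $H$-neighbors of each node encountered, so that they are computed only once during this probe. Abandon the trail if its weight exceeds $\kappa^{J+1}$. By (1), the inner nodes and the two ends need at most

$$\kappa^5(\kappa^{J+1}+2\kappa^{J-1})\le\gamma$$

probes. The trail enters each node at most $\kappa^{21}$ times, which bounds the remaining work. ∎

### Choosing Parents

Assigning each node to its nearest terminal would give families of very unequal sizes. To balance them, we first construct symmetric neighborhoods of nearly equal size.

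**Proposition 3.5** There are sets $W(x)$, independent of the seed and computable with $\kappa^{O(J)}$ steps and memory, such that

$$b/2\le|W(x)|\le3\kappa b\qquad\text{and}\qquad y\in W(x)\iff x\in W(y).$$

**Proof:** Order the edges of $G$ by the names of their ends. For an edge $e$, consider the graph formed by the smaller edges. Keep $e$ if, in that graph, one end of $e$ lies in a component that has fewer than $b$ nodes and does not contain the other end. This local form of Kruskal's rule can be tested with $2b$ probes.

The largest edge of a cycle is never kept, so the kept edges form a forest. Every tree of the forest has at least $b$ nodes. Otherwise, since $n\ge b$, some edge of $G$ would leave that tree, and the smallest such edge would have been kept.

Walk around a tree by always leaving for the forest neighbor that follows, in the cyclic order of names, the one from which we came. This closed tour uses each edge once in each direction. It has length at least $2b-2\ge b$, and it can be followed locally in either direction.

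Let $W(x)$ consist of the nodes that occur within $b$ steps of some occurrence of $x$ on the tour. This relation is symmetric. Any $b$ consecutive steps use at least $b/2$ distinct edges of a tree, which gives the lower bound. The node $x$ occurs at most $\kappa$ times, so $|W(x)|\le\kappa(2b+1)$. ∎

The expected number of terminals in $W(x)$ lies between $\kappa^2/2$ and $3J\kappa^3$, and $|W(x)|\le K$. By the Chernoff bounds, the following condition fails with negligible probability.

- **(C4)** Every $W(x)$ contains at least one and at most $\kappa^4$ terminals.

The *candidates* of $x$ are the nodes $(u,a)$ of $G'$ with $u\in W(x)$. We select the *parent* of $x$ by reducing a hash value of $x$ modulo the number of candidates.

**Theorem 3.1** With probability at least $1-e^{-\kappa/10}$, the following statements hold.

1. The graph $G'$ is connected and has degree at most three.
2. A probe to $G'$ needs at most $\gamma$ probes to $G$ and $\kappa^{O(J)}$ additional steps and memory.
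3. Each node of $G$ has one parent, and each node of $G'$ has between $\beta$ and $\kappa^{J+4}$ children.
4. A parent or a list of children can be computed with $\kappa^{O(J)}$ steps and memory, using probes to $G$.

**Proof:** Conditions (C1)–(C4) fail with negligible probability, so assume them. Proposition 3.4 gives the first two statements.

By symmetry, the nodes that have $(u,a)$ as a candidate are exactly those of $W(u)$. We find the children of $(u,a)$ by computing the parent of each of these nodes. This gives the fourth statement and the upper bound in the third.

By (C4), a node has at most $\kappa^{31}$ candidates, and it selects each with probability at least $\kappa^{-31}/2$. The choices within $W(u)$ are independent. The expected number of children of $(u,a)$ is therefore at least $\kappa^{J-29}/4\ge2\beta$. The lower bound follows from the Chernoff bound and a union bound over at most $n\kappa^{27}$ nodes. ∎

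### Distributable Search Tree

Let $G_0$ be a search space. As long as $G_i$ has at least $b$ nodes, put $G_{i+1}=(G_i)'$, using fresh hash functions. Let $G_L$ be the first graph with fewer than $b$ nodes. The nodes of $G_i$ form *level* $i$ of our tree. At level $L+1$ we add a root whose children are all the nodes of $G_L$, and we name it after its smallest child.

**Theorem 3.2** Let $G_0$ be a search space with parameter $\ell$. With probability at least $1-2^{-\ell}$, a seed of $\kappa^{O(J)}$ bits defines a tree with the following properties.

1. Its leaves are the nodes of $G_0$, each occurring once.
2. Every inner vertex has at most $\kappa^{J+4}$ children. Every inner vertex other than the root has at least $\beta$.
3. Vertices have names of $O(\ell)$ bits. Given the name of a vertex at level $i$ and the seed, its parent and children can be computed in $\kappa^{O(J)}\gamma^i$ steps with $\kappa^{O(J)}$ memory.

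The tree does not depend on an initial node.

**Proof:** If the first $i$ contractions succeed, then $G_i$ has at most $2^\ell/\beta^i$ nodes. Hence $i\log_2\kappa\le\ell/(J-30)$. Its names have $\ell+27i\log_2\kappa\le2\ell$ bits, so Theorem 3.1 applies again whenever $G_i$ has at least $b$ nodes. There are at most $\ell$ contractions, and the total failure probability is at most $\ell e^{-\kappa/10}\le2^{-\ell}$. The first two properties follow.

Let $t_i$ be the cost of a probe to $G_i$. We have $t_{i+1}\le\gamma t_i+\kappa^{O(J)}$, and therefore $t_i\le\kappa^{O(J)}\gamma^i$. Each level of the recursion holds $\kappa^{O(J)}$ bits.

A breadth-first search limited to $b$ nodes tells us whether $i=L$, and in that case finds all of $G_L$. Otherwise, parents and children between levels $i$ and $i+1$ need $\kappa^{O(J)}$ probes to $G_i$. These computations are never called from inside a probe, so their factor $\kappa^{O(J)}$ is paid only once. ∎

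A vertex at level $i\le L$ has at least $\beta^i$ leaves below it, and $\gamma^i\le(\beta^i)^{1+\varepsilon}$. Thus the cost of expanding a vertex is almost linear in the number of leaves for which it is responsible.

## 4 Searching the Tree

### Listing with Small Delay

A plain depth-first traversal would pause at the high vertices of the tree. We remove these pauses by preparing each subtree while its predecessor is being listed.

**Theorem 4.1** Fix $0<\varepsilon\le1$. There is a randomized algorithm that is given one node $s$ of a search space with parameter $\ell$ and, with probability at least $1-2^{-\ell}$, does the following.

1. It outputs every node exactly once and then halts.
2. It uses $\mathrm{poly}(\ell)$ memory.
3. It outputs $s$ first. Within $k^\varepsilon\mathrm{poly}(\ell)$ steps of its $k$-th output, it produces the next output or halts.

In particular, it lists $n$ nodes in $n^{1+\varepsilon}\mathrm{poly}(\ell)$ steps.

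**Proof:** Assume that the seed satisfies Theorem 3.2. Order the children of each vertex by name, except that $s$ and its ancestors come first among their siblings. We output the leaves from left to right.

We maintain one *job* for each $i=0,\dots,\ell$. Job $i$, started with a leaf $x$, computes the ancestors of $x$ and $s$ up to level $i+1$. It then finds the next sibling of the level-$i$ ancestor of $x$ and returns the first leaf below that sibling. If there is no such sibling, it returns *none* when $i<L$ and *finished* when $i=L$. A job with $i>L$ stops on reaching the root. By Theorem 3.2, job $i$ takes at most $\tau\gamma^i$ steps, for a known $\tau=\kappa^{O(J)}$.

Output $s$ and start every job with $s$. After the $k$-th output, run each unfinished job for $\lceil2\tau k^\varepsilon\rceil$ steps. Then inspect jobs $0,1,2,\dots$ until one has a result other than *none*. If this result is *finished*, halt. If job $i$ has returned a leaf, output it and restart jobs $0,\dots,i$ with that leaf.

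This procedure follows the left-to-right order, provided that every inspected job is complete. Job $i$ is inspected only when all lower jobs have returned *none*. The current leaf is then the last one of its level-$i$ subtree. Job $i$ was started at the first leaf of this subtree, which has at least $\beta^i$ leaves. The allowances increase with $k$, so the job has received at least

$$\sum_{k=1}^{\beta^i}2\tau k^\varepsilon\ \ge\ \frac{2\tau\beta^{i(1+\varepsilon)}}{1+\varepsilon}\ \ge\ \tau\gamma^i$$

steps, and is complete. There are $\ell+1$ jobs, so the bounds on delay and memory follow. ∎

### Distributing Subtrees to Multiple Processes

Some further assumption is needed for parallel speed-up, since a path with unknown names has to be followed one node at a time. We show that the ability to sample nodes is enough.

**Theorem 4.2** In the setting of Theorem 4.1, suppose that a sampler produces independent nodes of the search space, each node having probability at least $1/N$ for a known $N$. Let $P\le N$. With probability at least $1-2^{1-\ell}$, $P$ processes can together output every node exactly once. Each process uses $\mathrm{poly}(\ell)$ samples, $\mathrm{poly}(\ell)$ memory, and $(N/P)^{1+\varepsilon}\mathrm{poly}(\ell)$ steps. The only additional work is to broadcast the seed and to remove duplicates, by one sort, from $P\cdot\mathrm{poly}(\ell)$ names.

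**Proof:** Let $i$ be the largest integer with $\beta^i\le N/P$. Each process draws $2\ell\beta$ nodes and computes their ancestors at level $i$, stopping at the root if it is reached earlier. One copy of each resulting name is retained, by a process that found it.

Suppose that $i\le L$. One sample falls below a given level-$i$ vertex with probability at least $\beta^i/N>1/(\beta P)$. That vertex is therefore missed with probability at most $e^{-2\ell}$. There are at most $2^\ell$ such vertices, so all are found except with probability $2^{-\ell}$. If $i>L$, the root is found. In either case, the retained subtrees partition the leaves.

Each process traverses its at most $2\ell\beta$ subtrees depth-first. One subtree costs at most

$$\sum_{h=0}^{i}\kappa^{(J+4)(i-h)}\,\kappa^{O(J)}\gamma^h\ \le\ \kappa^{O(J)}\gamma^i\ \le\ \kappa^{O(J)}(N/P)^{1+\varepsilon}$$

steps. The same bound covers the computation of ancestors. ∎

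When $N=O(n)$, the time per process is almost linear in $n/P$.

### Listing Correlated Rules

We return to Example 1.1. Let $R$ be a read-only relation with $q\ge2$ primitive tests and a fixed conclusion. Fix a cutoff $\theta$ and an initial conjunction with $\chi^2\ge\theta$. Its *region* consists of the conjunctions that can be reached by insertions, deletions, and replacements while keeping $\chi^2\ge\theta$.

**Corollary 4.1** For every fixed $\varepsilon>0$, with probability at least $1-2^{-q^2}$, the conjunctions of the region can be listed exactly once each. The memory is $\mathrm{poly}(q,\log|R|)$, and at most $k^\varepsilon\mathrm{poly}(q)$ scans of $R$ separate the $k$-th output from the next.

**Proof:** A conjunction is described by $q$ bits and has at most $q+q^2/4\le q^2$ neighbors. One scan computes their contingency tables and so answers a probe to the region. Apply Theorem 4.1 with $\ell=q^2$. ∎

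In particular, we can count the rules of the region exactly, or sum a statistic over them. The same argument applies to any polynomial-time filter that stays fixed during the search, and it needs neither convexity nor monotonicity. It does not conflict with the NP-hardness of finding the optimal rule [15], since a region may be exponentially large and need not contain the optimum.

## 5 Conclusion

Every connected undirected search space of polynomial degree has a randomized search tree that can be traversed in polynomial memory. The traversal lists each node once, in time $n^{1+\varepsilon}\mathrm{poly}(\ell)$, and its subtrees can be processed independently. Symmetry of adjacency is the only structure required.

Three questions remain open.

- **Polynomial delay.** We do not know whether the factor $k^\varepsilon$ can be removed. Edmonds [10] proved that an overhead of $n^{\Omega(1/\log\log n)}$ is necessary for jumping automata with very few pebbles, but that bound does not cover the memory allowed here.
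- **Errors.** Our algorithm need not notice a bad seed, and we have no error-free version.
- **Speed-up without sampling.** It would be useful to replace the sampler in Theorem 4.2 by a bound on the diameter.
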